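# Privacy Amplification for the Average Record via Group-level Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-level clipping makes contrastive learning differentially private by splitting each batch into groups of about $S$ records and clipping one gradient per group. Its privacy accountant lets every record reverse the gradient of its whole group, so the reported budget does not depend on $S$. We ask how many records of one dataset can actually incur this cost.

We show that only about one record in $S$ can, and that the average record obeys a square-root law. For every dataset, loss, encoder, and optimizer, the leave-one-out $\chi^2$-divergence of one step, averaged over the records, is smaller than its worst case by a factor of essentially $4S$. The constant 4 is sharp, even for InfoNCE. Adaptive composition over any number of steps loses at most a factor of two. With high probability, the realized privacy losses of most records are of order $\epsilon/\sqrt S$ rather than $\epsilon$.

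The same inequality determines the statistical cost of grouping. In regular parametric models where privacy noise dominates, group-level clipping turns $n$ records into an effective $n/(2\sqrt S)$, and no group loss does better. For a published ImageNet configuration with $\epsilon=10$, our bound limits every membership attack on a random training record to a true positive rate of 2.4% at a 1% false positive rate.

## 1. Introduction

Contrastive losses compare the records of a batch with each other, which prevents the direct use of per-example clipping in DP-SGD [2]. Li et al. [1] resolve this with Bounding Group-level Contribution (BGC). BGC divides a Poisson-sampled batch into $K$ groups of expected size $S$, evaluates the loss inside each group, and clips each group gradient to norm $C$. FaceDiP [3] scales this design to two million identities. DP-CLIP [4] is the case $K=1$, and microbatch clipping [5, 6] has the same form.

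These methods are analyzed through their sensitivity. One record can move one clipped gradient by $2C$, so the noise is calibrated to $2C$ and the DP-SGD accountant is applied. Li et al. conclude that the number of groups has no effect on the privacy budget. For the most exposed record, this analysis cannot be improved in general.

However, the $S$ members of a group share a single bounded vector, and the accountant lets each of them control all of it. This leads to our question: *can all records of a dataset incur the accounted privacy cost at the same time?*

For per-example DP-SGD they can, for instance when their gradients are orthogonal. Existing per-instance analyses [7, 8, 9] therefore improve on the accountant only when the data are favorable. We show that group-level clipping behaves differently. The total leakage of all records is bounded in terms of the number of groups, whatever the data and the loss. This holds against an adversary who knows all other records and sees every update.

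**Contributions.**

- **A sharp amplification bound.** The average leave-one-out $\chi^2$-divergence is essentially a $1/(4S)$ fraction of the worst case for one step, and at most twice that fraction for a full adaptive run (Theorem 3.2). A clipped InfoNCE gradient attains the constant 4 (Proposition 3.3).
- **A bound on realized losses.** With probability $1-\delta$, most records of a run have privacy loss smaller than the accounted scale by a factor of order $\sqrt S$ (Theorem 3.4).
- **The statistical cost of grouping.** We give matching upper and lower bounds on the Fisher information that group-level clipping can extract, including the leading constant (Theorem 3.5).
- **Guarantees for existing runs.** We obtain membership inference bounds for the runs in [1, 3] from their hyper-parameters alone (Section 4).

## 2. Background

### 2.1 Group-level Clipping

Let $D$ be a set of $N$ records, made distinct by identifiers if necessary. Fix a sampling rate $q\in(0,1)$, a group count $K$, a noise scale $\sigma>0$, and a number of steps $T$. Put $S=qN/K$.

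**Definition 2.1 (Group-clipped algorithm).** At step $t$, each record $x$ receives a fresh bit $b_x\sim\mathrm{Bernoulli}(q)$ and a mark $k(x)\in\{1,\dots,K\}$. With $G_k=\{x:b_x=1,\ k(x)=k\}$, the algorithm releases

$$Y_t=\sum_{k=1}^K h_t(G_k,\omega_t)+\mathcal N(0,4\sigma^2\mathbb I_d),\qquad \|h_t\|\le1 .$$

The function $h_t$ is arbitrary and may depend on $Y_1,\dots,Y_{t-1}$. The seed $\omega_t$ is fresh and independent of the data, bits, and marks. We allow two kinds of marks and associate a constant $\eta$ with each.

- *Random marks* are fresh, independent, uniform, and hidden. Here $\eta=\bigl(1+\frac{q}{K(1-q)}\bigr)^2$.
- *Public marks* are any function of $x$, $t$, and the earlier outputs. Here $\eta=(1-q)^{-2}$.

BGC uses random marks, with $h_t$ equal to the clipped group gradient divided by $C$. Its augmentations are supplied by $\omega_t$. FaceDiP uses public marks. In all runs of Section 4, $\eta<1.04$.

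### 2.2 Per-instance Privacy

Let $P$ be the law of the transcript $Y=(Y_1,\dots,Y_T)$ on $D$. Let $Q_x$ be its law when the same algorithm runs on $D\setminus\{x\}$. The *leakage* and the *realized privacy loss* of $x$ are

$$\Lambda_x=\chi^2(P\|Q_x)=\mathbb E_{Q_x}\Bigl(\frac{dP}{dQ_x}-1\Bigr)^2,\qquad L_x=\log\frac{dP}{dQ_x}(Y).$$

Thus $\log(1+\Lambda_x)$ is the per-instance Rényi divergence of order two. The sampled Gaussian accountant [10] used in [1] gives

$$\Lambda_x\le w_T:=(1+w_1)^T-1,\qquad w_1=q^2\bigl(e^{1/\sigma^2}-1\bigr).$$

We write $\mu^2=Tw_1\le w_T$. The number $\mu$ is the usual Gaussian DP parameter of DP-SGD [11]. In the Gaussian limit with $\delta\ll\mu\le1$, the accounted $\epsilon$ has order $\mu\sqrt{\log(1/\delta)}$.

### 2.3 Threat Model

The adversary knows $D$, the target $x$, and the algorithm. It observes the whole transcript and must decide whether $x$ was used. As in all amplification by subsampling, the sampled batches remain hidden. We make no distributional assumption on $D$, and the functions $h_t$ may be designed to attack this particular dataset. Our only relaxation of differential privacy is to average over the target.

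## 3. Methodology

### 3.1 Motivation

A bound for all group functions faces two difficulties.

**C.1: Average sensitivity can be maximal.** For $h(G)=(-1)^{|G|}$, every record changes the output of every group it joins by 2. The gain therefore cannot come from averaging realized sensitivities. We must use the fact that the other members of the group are random, while the divergence of each record has a different Gaussian mixture in its denominator.

**C.2: Training is adaptive.** Later steps can concentrate on records that earlier steps have exposed. Standard composition takes the worst history for each record separately, which erases any bound on the average.

### 3.2 Bounding the Total Leakage

We address C.1 with a dimension-free inequality for a single group.

**Lemma 3.1.** *Let $G$ contain each element of a finite set $R$ independently with probability $\rho\in(0,1)$, and let $\|u(G)\|\le a$ for all $G$. Let $\nu_x^1$ and $\nu_x^0$ be the laws of $u(G)+\mathcal N(0,\mathbb I)$ given $x\in G$ and given $x\notin G$. Then*

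$$\sum_{x\in R}\chi^2(\nu_x^1\|\nu_x^0)\le\frac{e^{4a^2}-1}{4\rho(1-\rho)^2}.$$

The right side does not depend on $|R|$. The proof applies Bessel's inequality to the output density and then bounds the variance of each tensor power in its Gaussian expansion. All proofs are in Appendix A.

To address C.2, we split each record's increase in leakage into two parts. One is an expectation under $P$, which is common to all records and can be summed. The other is proportional to the leakage already incurred.

**Theorem 3.2 (Amplification by grouping).** *For every group-clipped algorithm and every nonempty dataset,*

$$\frac1N\sum_{x\in D}\Lambda_x\le\frac{\eta}{4S}\,\widetilde w_T,\qquad \widetilde w_T:=\inf_{0\le\lambda<1}2(1-\lambda)\Bigl[\Bigl(1+\frac{w_1}{1-\lambda^2}\Bigr)^T-1\Bigr].$$

*Here $\widetilde w_1=w_1$ and $\widetilde w_T\le2w_T$ for all $T$. If $\mu\le1$, then $\widetilde w_T\le(1+O(\mu))\mu^2$.*

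In particular, for every $\alpha>0$, at most $\eta N/(2\alpha S)$ records have $\Lambda_x\ge\alpha w_T$. The following examples show how little can be improved.

**Proposition 3.3 (Sharpness).** *Use random marks and let $S\ge1$. Each statement below holds for some function $h$ used at all steps.*

1. *One record has $\Lambda_x=w_T$.*
2. *If $\sigma\ge1$, at least $N/(2S)$ records have $\Lambda_x\ge\mu^2/28$.*
3. *Every record has $\Lambda_x\ge(1-O(1/S))\,Tq^2/(4S\sigma^2)$. Here $h$ is the clipped group-local InfoNCE gradient of a cosine-similarity encoder at a fixed parameter vector.*

Since $Tq^2/(\sigma^2\mu^2)\to1$ as $\sigma\to\infty$, the third example matches Theorem 3.2, including its constant, when $S,\sigma\to\infty$, $\eta\to1$, and $\mu\to0$.

### 3.3 Realized Privacy Losses

An $(\epsilon,\delta)$ guarantee concerns events of very small probability, which a second moment controls poorly. The next theorem bounds the realized losses of all records jointly.

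**Theorem 3.4.** *Let $\delta\in(0,1)$ and $r\ge2$, and put*

$$\ell=\log(4/\delta),\qquad \beta=q\,(2T/\delta)^{1/r}\sqrt{e^{(r-1)/\sigma^2}-1}.$$

*For every group-clipped algorithm and nonempty dataset, with probability at least $1-\delta$ over $Y\sim P$,*

$$\Bigl(\frac1N\sum_{x\in D}\min\{L_x^2,1\}\Bigr)^{1/2}\le\frac{5\,(\mu\sqrt\ell+\beta\ell)}{\sqrt{S(1-q)}}.$$

The first term governs long runs. For fixed $\mu,\sigma,\delta$, the choice $r=4$ gives $\beta=O(T^{-1/4})$. Alternatively, if $\sigma^2\ge r=\log(2T/\delta)\ge2$ and $T\ge r\ell$, then $\beta\ell\le4\mu\sqrt\ell$.

In either regime, let $\epsilon=\mu\sqrt\ell\le1$ and $q\le1/2$. For large $S$, Markov's inequality shows that, with probability $1-\delta$, 99% of the records have $|L_x|=O(\epsilon/\sqrt S)$.

### 3.4 The Statistical Cost of Grouping

A transcript that reveals little about the average record also reveals little about the population. Let $\pi_\theta$, $\theta\in\mathbb R^m$, be a model for one record. Assume it is differentiable in quadratic mean at $\theta$ with nonsingular information. Choose linear coordinates in which its score $s$ satisfies $\mathbb E ss^\top=\mathbb I_m$, and put $\kappa=\mathbb E\|s\|^4/m^2$.

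Since dataset size is not fixed under add-or-remove adjacency, we let $D$ consist of $\mathrm{Poisson}(n)$ independent draws and set $S=qn/K$. Let $J$ be the Fisher information matrix of the transcript at $\theta$.

**Theorem 3.5 (Square-root law).** *Every group-clipped algorithm satisfies*

$$\operatorname{tr}J\le\min\Bigl\{nm,\ \frac{\eta\,n^2\,\widetilde w_T}{4S}\Bigr\}.$$

*Conversely, if $qT\ge1$ and $\kappa<\infty$, some algorithm with random marks, chosen for the point $\theta$, satisfies*

$$\operatorname{tr}J\ge\frac{1}{1+2/m+\kappa/S}\Bigl(\frac{3}{nm}+\frac{4S\sigma^2}{n^2q^2T}\Bigr)^{-1}.$$

For $\mu\le1\le\sigma$, $1/T\le q\le1/2$, and $\kappa\le S$, the best possible trace is therefore

$$\Theta\bigl(\min\{nm,\ n^2\mu^2/S\}\bigr).$$

When the second term is much the smaller, both bounds equal $(1+o(1))\,n^2\mu^2/(4S)$ as $\mu\to0$, $\eta\to1$, and $\sigma,m,S/\kappa\to\infty$.

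For comparison, per-example DP-SGD attains at least $\kappa^{-1}\bigl(\frac2{nm}+\frac{\sigma^2}{n^2q^2T}\bigr)^{-1}$. This is about $n^2\mu^2$ when noise dominates, $\sigma$ is large, and $\kappa\approx1$. In this sense, grouping replaces $n$ by $n/(2\sqrt S)$.

**Example: learning from pairs.** Let a record be $(v,\Theta v+\zeta)$, where $v,\zeta$ are independent standard Gaussian vectors and $\Theta$ is a square matrix with $m$ entries. The information per record is $\mathbb I_m$ at every $\Theta$. Give the entries independent $\mathcal N(0,\gamma)$ priors. The van Trees inequality [12] bounds the risk of any estimator below by $m^2/(\mathbb E\operatorname{tr}J+m/\gamma)$. Hence, for every group loss, augmentation, and optimizer,

$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\ge\frac{m^2}{\eta n^2\widetilde w_T/(4S)+m/\gamma}.$$

## 4. Results Analysis

Choose the target $x$ uniformly from $D$ and reveal it to the adversary. The $\chi^2$-divergence between the two laws of $(x,Y)$ is the average of $\Lambda_x$. By Cauchy–Schwarz and Theorem 3.2, the true and false positive rates of every attack satisfy

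$$\mathrm{TPR}\le\mathrm{FPR}+\sqrt{\frac{\eta\,w_T}{2S}\,\mathrm{FPR}\,(1-\mathrm{FPR})}.\tag{1}$$

Table 1 evaluates (1) on published hyper-parameters. The first four rows are runs of [1] at $\epsilon=10$. The last is the base configuration of [3] at $\epsilon=8$, where a record is an identity. At these budgets, the generic bound $e^\epsilon\,\mathrm{FPR}+\delta$ exceeds one.

**Table 1.** Leakage, and TPR at 1% FPR. The worst-case TPR is the Gaussian approximation $\Phi(\Phi^{-1}(0.01)+\mu)$ and is shown only for orientation. The two "average" columns are proven upper bounds.

| Run | $S$ | $q$ | $\sigma$ | $T$ | Worst leakage $w_T$ | Average leakage | Worst TPR | Average TPR |
|---|---|---|---|---|---|---|---|---|
| CIFAR-10 | 16 | 0.0455 | 1.14 | 1200 | 16.7 | 0.53 | 26% | **8.3%** |
| PEDES | 16 | 0.0429 | 0.79 | 240 | 4.73 | 0.15 | 16% | **4.9%** |
| Fashion | 16 | 0.2558 | 2.67 | 320 | 22.0 | 0.70 | 29% | **9.3%** |
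| ImageNet | 256 | 0.0512 | 1.34 | 1200 | 9.36 | 0.019 | 21% | **2.4%** |
| FaceDiP | 16 | 0.0159 | 0.669 | 252 | 0.70 | 0.023 | 6% | **2.5%** |

Li et al. report that a loss-based attack reaches at most 2.6% TPR on their multi-modal runs. Table 1 shows that, in the leave-one-out game on PEDES and Fashion, even the optimal attack stays below 10%.

## 5. Discussion and Limitations

**Worst-case privacy.** Our results do not justify reducing the noise while claiming the same $(\epsilon,\delta)$. By Proposition 3.3, a designated record can incur the full cost, and our bounds do not identify the exposed records. A weak attack on random records is thus little evidence about outliers, because group-level clipping already limits such attacks.

**Choosing the number of groups.** The choice of $K$ affects average privacy as well as utility. In the regime of Theorem 3.5, grouping costs only a constant factor in information while $S\lesssim n\mu^2/m$. Beyond that point, attainable information and average leakage both scale as $1/S$. Batch-level clipping can then extract only an order $1/K$ fraction of the information available with $K$ groups.

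**Subsampling is needed.** Take $q=1$, $K=2$, $h(G)=(-1)^{|G|}$, and $N$ odd. The clipped sum is $0$ on $D$ and $\pm2$ on every $D\setminus\{x\}$. The leakage does not decrease with $S$, so some dependence of $\eta$ on $q$ is necessary.

**Scope of sharpness.** We prove that the constant 4 is optimal in the limit of large $\sigma$ and small $\mu$. Better bounds may hold elsewhere. The constant in Theorem 3.4 is not optimized, and the converse in Theorem 3.5 is local in $\theta$.

## 6. Related Work

### 6.1 Group Clipping

Microbatch and batch clipping are studied in [5, 6, 13] and applied to representation learning in [1, 3, 4]. Kong et al. [14] instead clip pairwise similarity gradients. These works give worst-case guarantees. To our knowledge, none shows that the privacy of an average record improves with the group size.

### 6.2 Per-instance and Average Privacy

Wang [7] introduced per-instance DP. Feldman and Zrnic [8] track individual Rényi losses, and Thudi et al. [9] give data-dependent bounds and a composition theorem for DP-SGD, including general update rules. Their gains depend on the gradients encountered in training, whereas ours is fixed in advance. Lowy et al. [15] explain weak attacks by limiting the adversary's knowledge of the dataset, which we do not do.

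Averaging a leave-one-out divergence is the stability notion of Feldman and Steinke [16]. The closest precedent for our result is due to Blanc [17]. He shows that the average stability of a query on a random subsample grows linearly, rather than quadratically, with the subsample size. His bound is proportional to the size of the output alphabet, so it gives nothing for noisy gradients in $\mathbb R^d$. Theorem 3.2 has no dependence on the output space and has a sharp constant.

### 6.3 Information Bounds under Privacy

Using orthogonal scores to sum information over coordinates is a known technique in constrained estimation [18, 19]. Our step from leakage to Fisher information is a Poisson form of the score attack [20]. If the groups were fixed throughout training, they would act as users, and a $\sqrt S$ cost would be expected from user-level lower bounds [21]. BGC redraws its groups at every step, so that argument does not apply directly. Theorem 3.5 shows that redrawing does not remove the cost.

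## 7. Conclusion

Under group-level clipping, the accounted privacy cost can be reached by a single record, but by only about a $1/S$ fraction of any dataset. The average record gains a factor of order $\sqrt S$ in privacy, and the learner loses the same factor in effective sample size when noise dominates. Both effects hold for every loss and encoder.

## Appendix A. Proofs

We use that $\chi^2$ is jointly convex and does not increase under post-processing. For the standard Gaussian density $\varphi$, completing the square gives

$$\int\frac{\varphi(y-u)\,\varphi(y-u')}{\varphi(y-u'')}\,dy=e^{\langle u-u'',\,u'-u''\rangle}.\tag{2}$$

### Proof of Lemma 3.1

Append the coordinate $\sqrt{a^2-\|u(G)\|^2}$ to $u(G)$, with its own noise. The original output is a marginal of the new one, so we may assume $\|u(G)\|=a>0$ for all $G$.

Fix $y$ and view $f=\varphi(y-u(G))$ as a function of $G$. The densities of $\nu_x^1$ and $\nu_x^0$ at $y$ are $f_x^1=\mathbb E[f\mid x\in G]$ and $f_x^0=\mathbb E[f\mid x\notin G]$. The variables $(\mathbf 1\{x\in G\}-\rho)/\sqrt{\rho(1-\rho)}$ are centered and orthonormal, so Bessel's inequality gives

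$$\rho(1-\rho)\sum_x(f_x^1-f_x^0)^2\le\operatorname{Var}f .$$

Jensen's inequality gives a bound on the denominators that is common to all $x$:

$$\frac1{f_x^0}\le\mathbb E[1/f\mid x\notin G]\le\frac{\mathbb E[1/f]}{1-\rho}.$$

Let $u,u',u''$ be independent copies of $u(G)$. Integrating over $y$ and using (2),

$$\rho(1-\rho)^2\sum_x\chi^2(\nu_x^1\|\nu_x^0)\le\int\operatorname{Var}f\cdot\mathbb E[1/f]\,dy=\mathbb E\bigl[e^{\|u-u''\|^2}-e^{\langle u-u'',u'-u''\rangle}\bigr].\tag{3}$$

Condition on $u''$. Put $v=(u-u'')/(2a)$, $v'=(u'-u'')/(2a)$, and $\xi=-u''/a$. Then $\|\xi\|=1$ and

$$\|v\|^2=\frac{a^2-\langle u,u''\rangle}{2a^2}=\langle v,\xi\rangle .$$

For $j\ge1$, let $M_j=\mathbb E\,v^{\otimes j}$. It follows that

$$\mathbb E\|v\|^{2j}-\mathbb E\langle v,v'\rangle^j=\langle M_j,\xi^{\otimes j}\rangle-\|M_j\|^2\le\|M_j\|-\|M_j\|^2\le\tfrac14 .$$

Expand both exponentials in (3). The constant terms cancel, and the rest is at most $\frac14\sum_{j\ge1}(4a^2)^j/j!=\frac14(e^{4a^2}-1)$. ∎

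### Proof of Theorem 3.2

**One step.** Fix a history and divide the next output by $2\sigma$. The noise is then standard, and the group vectors have norm at most $a=1/(2\sigma)$.

Let $P_x^1$ and $P_x^0$ be the laws of this output on $D$ given $b_x=1$ and $b_x=0$. Its law on $D\setminus\{x\}$ is $P_x^0$, and its law on $D$ is $qP_x^1+(1-q)P_x^0$. The one-step leakage is therefore $c_x=q^2\chi^2(P_x^1\|P_x^0)$. We claim that

$$c_x\le w_1,\qquad \sum_{x\in D}c_x\le\Gamma w_1,\qquad \Gamma:=\frac{\eta K}{4q}=\frac{\eta N}{4S}.\tag{4}$$

For the first bound, condition on the marks, the seed, and all bits except $b_x$. The two Gaussian means differ by at most $1/\sigma$, so (2) and convexity apply.

For the second bound with public marks, fix $k$. Condition on the seed and on the bits of all records whose mark is not $k$. Convexity and Lemma 3.1 with $\rho=q$ give $\sum_{k(x)=k}c_x\le w_1/(4q(1-q)^2)$. Summing over $k$ proves (4).

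With random marks, symmetry shows that $P_x^1$ is also the law given $x\in G_1$. Let $p=q/K$, $\mathcal F=(\omega_t,G_2,\dots,G_K)$, and $R=D\setminus\bigcup_{k\ge2}G_k$. Given $\mathcal F$, the group $G_1$ contains each element of $R$ independently with probability $\rho=p/(1-q+p)$, and the other groups add a fixed shift.

The law of $\mathcal F$ given $x\in G_1$ and its law given $b_x=0$ both equal its law given $x\in R$. Also $\Pr[x\in R]=1-q+p$. Write $\nu_x^{1,\mathcal F}$ and $\nu_x^{0,\mathcal F}$ for the laws of Lemma 3.1 given $\mathcal F$. By convexity and that lemma,

$$\sum_x\chi^2(P_x^1\|P_x^0)\le\frac{\mathbb E\sum_{x\in R}\chi^2(\nu_x^{1,\mathcal F}\|\nu_x^{0,\mathcal F})}{1-q+p}\le\frac{e^{1/\sigma^2}-1}{4p(1-\rho)^2}.$$

Since $(1-\rho)^{-2}=\eta$, this proves (4).

**Composition.** Let $U_{t,x}$ be the likelihood ratio $dP/dQ_x$ of the first $t$ outputs, and let $\Lambda_{t,x}=\mathbb E_{Q_x}(U_{t,x}-1)^2$. Let $c_{t,x}$ be the leakage of step $t$ as a function of the history. Conditioning on the history gives

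$$\Lambda_{t,x}=\Lambda_{t-1,x}+\mathbb E_{Q_x}\bigl[U_{t-1,x}^2\,c_{t,x}\bigr].$$

For $0\le\lambda<1$, the inequality $(\lambda U-1)^2\ge0$ rearranges to

$$U^2\le\frac{2U}{1+\lambda}+\frac{(U-1)^2}{1-\lambda^2}.$$

Changing measure in the first term and using $c_{t,x}\le w_1$ in the second, we obtain

$$\Lambda_{t,x}\le\Bigl(1+\frac{w_1}{1-\lambda^2}\Bigr)\Lambda_{t-1,x}+\frac{2}{1+\lambda}\,\mathbb E_P\,c_{t,x}.$$

The measure $P$ is the same for all $x$, so (4) gives $\sum_x\mathbb E_Pc_{t,x}\le\Gamma w_1$. Summing over $x$ and solving the recurrence from $\Lambda_{0,x}=0$ yields

$$\sum_x\Lambda_x\le2(1-\lambda)\,\Gamma\Bigl[\Bigl(1+\frac{w_1}{1-\lambda^2}\Bigr)^T-1\Bigr].$$

Taking the infimum proves the main bound. Letting $\lambda\to1$ gives $\widetilde w_1=w_1$, and $\lambda=0$ gives $\widetilde w_T\le2w_T$. For $\mu\le1$, the choice $\lambda=1-\mu$ gives $\widetilde w_T\le2\mu(e^{\mu/(2-\mu)}-1)=(1+O(\mu))\mu^2$. ∎

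### Proof of Proposition 3.3

The steps are independent and identically distributed, so $\Lambda_x=(1+c_x)^T-1\ge Tc_x$. Recall that $p=q/K=S/N$.

For the first statement, let $h(G)=1$ if $x\in G$ and $h(G)=-1$ otherwise. Then $P_x^1$ and $P_x^0$ are Gaussians whose means are $1/\sigma$ standard deviations apart, so $c_x=w_1$.

In the other two examples, $h$ has a coordinate for each record $x$, and this coordinate vanishes when $x\notin G$. On $D\setminus\{x\}$ the corresponding output is $\mathcal N(0,4\sigma^2)$. If its mean on $D$ is $\pm q\,a_x$, Cauchy–Schwarz gives

$$c_x\ge\frac{q^2a_x^2}{4\sigma^2}.\tag{5}$$

For the second statement, fix $A\subseteq D$ with $|A|=\lceil N/(2S)\rceil$. Let $h(G)=e_x$ if $G\cap A=\{x\}$, and $h(G)=0$ otherwise. For $x\in A$ we have $a_x=(1-p)^{|A|-1}\ge1/2$. If $\sigma\ge1$, then $e^{1/\sigma^2}-1\le(e-1)/\sigma^2$, so (5) gives $c_x\ge w_1/(16(e-1))\ge w_1/28$.

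For the third statement, take orthonormal vectors $e_0$ and $(e_x)_{x\in D}$. Embed the anchor of record $x$ as $\cos\theta_x\,e_0+\sin\theta_x\,e_x$ and its positive as $e_x$. Positive pairs have similarity $\sin\theta_x$, and all other pairs have similarity zero. At temperature $\tau$, the InfoNCE loss of a nonempty group is

$$\sum_{x\in G}\Bigl[-\frac{\sin\theta_x}{\tau}+\log\bigl(e^{\sin\theta_x/\tau}+|G|-1\bigr)\Bigr].$$

Its gradient at $\theta=0$ is $-\tau^{-1}(1-1/|G|)\mathbf 1_G$. For $C\le1/(2\tau)$, this gives $h(G)=-\mathbf 1_G/\sqrt{|G|}$ when $|G|\ge2$, and $h(G)=0$ otherwise. With $B\sim\mathrm{Binomial}(N-1,p)$, Jensen's inequality yields

$$a_x=\mathbb E(1+B)^{-1/2}-\Pr[B=0]\ge(1+S)^{-1/2}-e^{1-S}.$$

Thus $a_x^2\ge(1-O(1/S))/S$, and (5) completes the proof. ∎

### Proof of Theorem 3.4

Write $\mathbb E_{t-1}$ for expectation under $P$ given the first $t-1$ outputs. For the bits of step $t$, define $z_t\in\mathbb R^D$ by

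$$z_{t,x}=\frac{\mathbb E[b_x-q\mid Y_1,\dots,Y_t]}{1-q}.$$

Then $\mathbb E_{t-1}z_t=0$. By Bayes' rule, the conditional likelihood ratio $dQ_x/dP$ of step $t$ is $1-z_{t,x}$. Hence $L_x=-\sum_t\log(1-z_{t,x})$.

**Moments of one step.** Put $A^2=N/(S(1-q))$, so that $A^2q^2=Kq/(1-q)$. We claim that for every $r\ge2$,

$$\mathbb E_{t-1}\|z_t\|^r\le\Bigl[A^2q^2\bigl(e^{(r-1)/\sigma^2}-1\bigr)\Bigr]^{r/2}.\tag{6}$$

By conditional Jensen, adding information to the conditioning that defines $z_t$ can only increase this moment. We may therefore reveal the marks and the seed. The vector then splits into $K$ blocks, one for each mark. By Minkowski's inequality in $L^{r/2}$, it suffices to prove (6) for one block with $q/(1-q)$ in place of $A^2q^2$. For that block, we may also reveal all bits outside it.

The observation is now equivalent to $u(G)+\mathcal N(0,\mathbb I)$, where $G$ is a $q$-sample of the block and $\|u\|\le1/(2\sigma)$. Let $f_G(y)=\varphi(y-u(G))$ and $\bar f=\mathbb E_Gf_G$. The posterior of $G$ has density $f_G/\bar f$ relative to its prior. By Bessel's inequality, the squared norm of the block is at most $\frac q{1-q}\mathbb E_G(f_G/\bar f-1)^2$.

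Let $G'$ be an independent copy of $G$. Jensen's inequality and convexity of $v\mapsto v\,|f/v-1|^r$ on $(0,\infty)$ give

$$\int\bar f\,\bigl[\mathbb E_G(f_G/\bar f-1)^2\bigr]^{r/2}\le\mathbb E_G\int\bar f\,|f_G/\bar f-1|^r\le\mathbb E_{G,G'}\int f_{G'}\,|f_G/f_{G'}-1|^r .$$

The last integral equals $\mathbb E|e^{\Delta Z-\Delta^2/2}-1|^r$, where $Z\sim\mathcal N(0,1)$ and $\Delta=\|u(G)-u(G')\|\le1/\sigma$.

Gaussian hypercontractivity [22] states that the Ornstein–Uhlenbeck operator with correlation $1/\sqrt{r-1}$ is a contraction from $L^2$ to $L^r$. With $c=\Delta\sqrt{r-1}$, this operator maps $e^{cZ-c^2/2}-1$ to $e^{\Delta Z-\Delta^2/2}-1$. The integral is therefore at most $(e^{c^2}-1)^{r/2}$, which proves (6).

**Reduction to a martingale.** Let $M_x=\sum_tz_{t,x}$ and $V_x=\sum_tz_{t,x}^2$. If $V_x\le1/4$, all $|z_{t,x}|\le1/2$, and $|\log(1-z)+z|\le z^2$ gives $|L_x|\le|M_x|+V_x$. Otherwise $1\le2\sqrt{V_x}$. In both cases,

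$$\min\{L_x^2,1\}\le\bigl(|M_x|+2\sqrt{V_x}\bigr)^2\le5(M_x^2+V_x).$$

Define martingale differences $d_t=(z_t,\ z_t\otimes e_t)$, where $e_1,\dots,e_T$ are orthonormal. Then $\|d_t\|^2=2\|z_t\|^2$ and

$$\sum_x\min\{L_x^2,1\}\le5\,\Bigl\|\sum_td_t\Bigr\|^2.\tag{7}$$

**Concentration.** We use the Bernstein form of Pinelis's inequality [23, Theorem 3.4]. Suppose Hilbert-space martingale differences have norm at most $b$ and conditional second moments summing to at most $v$. Then their sum has norm at most $\sqrt{2v\ell}+2b\ell/3$ with probability at least $1-2e^{-\ell}$.

Let $H=\sqrt2A\beta$. By (6),

$$\sum_t\mathbb E_{t-1}\|d_t\|^2\le2A^2\mu^2,\qquad \mathbb E_{t-1}\|d_t\|^r\le\frac{H^r\delta}{2T}.$$

Put $d_t'=d_t\mathbf 1\{\|d_t\|\le H\}$. With probability at least $1-\delta/2$, we have $d_t'=d_t$ for all $t$. Since $d_t$ is centered,

$$\|\mathbb E_{t-1}d_t'\|\le H^{1-r}\,\mathbb E_{t-1}\|d_t\|^r\le\frac{H\delta}{2T}.$$

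Apply Pinelis's inequality to $d_t'-\mathbb E_{t-1}d_t'$, with $b=3H/2$ and $v=2A^2\mu^2$. With probability at least $1-\delta$,

$$\Bigl\|\sum_td_t\Bigr\|\le2A\mu\sqrt\ell+H\ell+H/2\le2A(\mu\sqrt\ell+\beta\ell),$$

where we used $\ell\ge\log4$. The theorem follows from (7) and $2\sqrt5\le5$. ∎

### Proof of Theorem 3.5

The dataset is a Poisson process with intensity $n\pi_\theta$, and its score is $\sum_{x\in D}s(x)$. The score of a randomized statistic is the conditional expectation of the full score [24]. Thus $\operatorname{tr}J=\mathbb E\|V\|^2$, where $V=\mathbb E[\sum_{x\in D}s(x)\mid Y]$. Jensen's inequality gives $\operatorname{tr}J\le nm$.

**Upper bound.** The Mecke equation [25, Theorem 4.1] states that, for nonnegative or integrable $F$,

$$\mathbb E\sum_{x\in D}F(x,D)=n\int\mathbb E\,F(x,D\cup\{x\})\,d\pi_\theta(x).$$

Let $f_D$ be the transcript density on $D$. Put $\bar f=\mathbb Ef_D$ and $\bar f_x=\mathbb Ef_{D\cup\{x\}}$. The Mecke equation and $\mathbb Es=0$ give

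$$V(y)=n\int s(x)\Bigl(\frac{\bar f_x(y)}{\bar f(y)}-1\Bigr)d\pi_\theta(x).$$

The coordinates of $s$ are orthonormal in $L^2(\pi_\theta)$. Applying Bessel's inequality, convexity, and the Mecke equation in turn,

$$\operatorname{tr}J\le n^2\!\int\chi^2(\bar f_x\|\bar f)\,d\pi_\theta\le n^2\!\int\mathbb E\,\chi^2(f_{D\cup\{x\}}\|f_D)\,d\pi_\theta=n\,\mathbb E\sum_{x\in D}\Lambda_x .$$

By Theorem 3.2, the last sum is at most $\eta K\widetilde w_T/(4q)$ for every dataset, whatever its size. Since $K/q=n/S$, the upper bound follows.

**Lower bound.** Let $g(G)=S^{-1/2}\sum_{x\in G}s(x)$. Use $h=g/\|g\|$ at every step, with $h=0$ when $g=0$, and let $W=\sum_tY_t$.

At each step, the groups are independent Poisson processes with intensity $S\pi_\theta$. The cumulant formula for Poisson sums gives $\mathbb E\|g\|^2=m$ and $\mathbb E\|g\|^4=m^2+2m+\kappa m^2/S$. By Hölder's inequality,

$$(\mathbb E\|g\|)^2\ge\frac{(\mathbb E\|g\|^2)^3}{\mathbb E\|g\|^4}=\frac{m}{1+2/m+\kappa/S}.$$

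Each group is independent of its complement in $D$, whose score has mean zero. Therefore $\mathbb E\langle W,V\rangle=TK\sqrt S\,\mathbb E\|g\|$.

The clipped sum of one step has covariance of trace at most $K$. Different steps are independent given $D$, so their cross-covariance is $K^2\operatorname{Cov}(\mathbb E[h(G)\mid D])$. With $p=q/K$, we can draw $\lfloor1/p\rfloor$ disjoint $p$-thinnings of $D$. These are independent, and $\mathbb E[h(G)\mid D]$ is the conditional mean of the average of $h$ over them. Its covariance thus has trace at most $1/\lfloor1/p\rfloor\le2p$. Using $qT\ge1$,

$$\operatorname{tr}\operatorname{Cov}W\le TK+2T^2Kq+4\sigma^2Tm\le3T^2Kq+4\sigma^2Tm .$$

Since $\mathbb EV=0$, Cauchy–Schwarz gives $\operatorname{tr}J\ge(\mathbb E\langle W,V\rangle)^2/\operatorname{tr}\operatorname{Cov}W$. Substituting $KS=qn$ yields the stated bound.

For the comparison with per-example DP-SGD, use the vectors $s(x)/\|s(x)\|$ and noise variance $\sigma^2$. The same calculation applies with $\mathbb E\langle W,V\rangle=Tqn\,\mathbb E\|s\|$, $(\mathbb E\|s\|)^2\ge m/\kappa$, and $\operatorname{tr}\operatorname{Cov}W\le n(Tq+T^2q^2)+\sigma^2Tm$. ∎
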